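\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\LL}{\mathcal L}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathbb N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Finitely Additive Expectations That Depend Only on Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finitely additive expectations, possibly infinite, that agree on random variables with the same distribution. The underlying probability is countably additive and atomless. The domain is a linear space that contains the constants and is closed under domination in absolute value and under equality in distribution. Such an expectation exists if and only if $\liminf_{x\to\infty}x\Pr(|X|>x)=0$ for every $X$ in the domain. We represent all such expectations and find the values that they can give to each variable. We then prove that some domain containing a nonintegrable variable carries exactly one of them if and only if there is a quasi-selective ultrafilter. The existence of such a domain is therefore independent of ZFC, if ZFC is consistent. Finally, without closure assumptions, we characterize the coherent assignments of finite or infinite prices to distributions whose tails have densities with hazard rates at least a constant multiple of $1/|x|$.
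\end{abstract}

\section{Introduction}

In de Finetti's (1974) theory, the distribution of a bounded random variable fixes its prevision, but the distribution of an unbounded one need not. Schervish, Seidenfeld and Kadane (2013) extended coherence to infinite previsions and showed that every random variable can be given a finitely additive expectation, even the difference of two variables with infinite means. They also observed that probabilities do not determine these expectations. This paper asks how much is determined once we require that variables with the same distribution have the same expectation.

The requirement is restrictive. Seidenfeld, Schervish and Kadane (2009) showed that coherence conflicts with indifference between equally distributed St.~Petersburg variables, and between geometric variables priced above their mean. Related phenomena were found by Simons (1977), Puccetti et al.\ (2019) and Whitmeyer (2026). Its consequences also bear on the Pasadena game of Nover and H\'ajek (2004). Fine (2008) showed that the usual axioms for lotteries allow that game any value. Easwaran (2008) proposed the value given by the weak law of large numbers, and Sprenger and Heesen (2011) disputed its normative force.

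The closest mathematical results concern real-valued functionals. Figiel and Kalton (2002) described the span of the differences of equally distributed functions in a rearrangement-invariant ideal. Chen et al.\ (2021) studied when a bounded invariant functional on a Banach space of integrable variables is a multiple of the mean. We use a one-sided form of the theorem of Figiel and Kalton, which we prove directly. Infinite values change the answers. For instance, the mean is not the only invariant expectation on $L^1$.

Section~\ref{sec:coh} gives the definitions, including that of the \emph{rich} spaces that serve as domains. Section~\ref{sec:diff} finds which variables dominate a sum of differences of equally distributed variables. Section~\ref{sec:ftp} classifies the invariant expectations on every rich space. Section~\ref{sec:unique} contains the main result: ZFC does not decide whether any rich space that contains a nonintegrable variable has a unique invariant expectation. Section~\ref{sec:lists} drops richness and gives a criterion for coherence of prices for distributions with regular tails.

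\section{Coherence and Equivalent Random Variables}\label{sec:coh}

Fix a countably additive atomless probability $\Pr$ on a $\sigma$-field of subsets of $\Omega$, and write $E$ for the Lebesgue integral. Random variables are real-valued and measurable. We write $X\sim Y$, and call $Y$ a \emph{copy} of $X$, if the two have the same distribution. Every distribution concentrated on a Borel subset of $\mathbb R^n$ is that of a random vector on $\Omega$ with all its values in that set. So we may build joint distributions with auxiliary randomization and then realize them on $\Omega$.

The first definition and proposition are from Schervish et al.\ (2013). See their Lemmas 4, 6 and 9 and Theorem 2.

\begin{definition}
Let $P$ assign extended real previsions to some random variables. The gamble $\alpha(X-c)$ is \emph{acceptable} if $c=P(X)$ is finite, or if $c$ is real and $\alpha P(X)=+\infty$. Finite sums of these are also acceptable. We call $P$ \emph{coherent} if every acceptable gamble has nonnegative supremum.

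A \emph{finitely additive expectation} on a linear space containing the constants is a monotone map $L$ into $[-\infty,\infty]$ such that $L(1)=1$ and $L(\alpha X+\beta Y)=\alpha L(X)+\beta L(Y)$ unless the right side is $\infty-\infty$. Here $0\cdot\infty=0$.
\end{definition}

\begin{proposition}\label{pro:ssk}
On a linear space containing the constants, the coherent previsions are the finitely additive expectations. A coherent prevision extends coherently to every larger set of variables. The coherent values for one further variable $X$ form the interval $[a,b]$, where
\[
a=\sup\{c:X-c\ge Y\text{ for some acceptable }Y\},
\]
and $-b$ is the same quantity for $-X$.
\end{proposition}

\begin{definition}
A linear space $\LL$ of random variables is \emph{rich} if it contains the constants, and $X\in\LL$ whenever $|X|\le|Y|$ or $X\sim Y$ for some $Y\in\LL$. An \emph{invariant expectation} on $\LL$ is a finitely additive expectation with $L(X)=L(Y)$ whenever $X\sim Y$.

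A \emph{price list} assigns an extended real price to each member of a set of distributions. It is \emph{coherent} if it is coherent to give every variable with a listed distribution the corresponding price as its prevision.
\end{definition}

Each $L^p$ is rich, and so is
\[
\W=\{X: x\Pr(|X|>x)\to0\text{ as }x\to\infty\},
\]
which properly contains $L^1$. If $\LL$ is rich and $W\in\LL$, then
\begin{equation}\label{eq:tail}
\Pr(|X|>x)\le C\Pr(|W|>x)\text{ for all large }x\quad\Longrightarrow\quad X\in\LL.
\end{equation}
To see this, cut a copy of $X$ into $n\ge C$ pieces along an independent partition into equiprobable events. The absolute value of each piece is stochastically smaller than $|W|$ plus a constant.

We need two standard couplings. The second is an elementary relative of a theorem of Kwapie\'n (1984).

\begin{lemma}\label{lem:strat}
If $X$ takes values in an interval of length $r$, then for each $n$ there are $n$ copies of $X$ whose sum is within $r$ of $nEX$. If $X$ is bounded above and $EX<c$, there are finitely many copies of $X$ whose average is at most $c$.
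\end{lemma}

\begin{proof}
Let $q$ be the quantile function of $X$ and let $U$ be uniform on $(0,1)$. List the values $q((i-U)/n)$, $i=1,\dots,n$, in random order. These are copies of $X$. In the first case, their sum has mean $nEX$ and varies by at most $r$. In the second case, choose $M$ with $E\max(X,-M)<c$, apply the first case to $\max(q,-M)\ge q$, and take $n$ large.
\end{proof}

\begin{lemma}\label{lem:rot}
If $h>0$, $|S|\le h$ and $ES=0$, then $S\sim U-U'$, where $U$ and $U'$ have a common symmetric density on $[-h,h]$ that is bounded by $1/h$.
\end{lemma}

\begin{proof}
The distribution of $S$ is a mixture of mean-zero distributions on at most two points of $[-h,h]$, so it suffices to treat these. For the point mass at $0$, let $U=U'$ be uniform on $[-h,h]$. For the points $-a<0<b$, take the longest centered subinterval of $[-h,h]$ that divides into cells of length $a+b$. Its length is at least $h$. Let $U'$ be uniform on it, and obtain $U$ by adding $b$ modulo $a+b$ within each cell. Then $U\sim U'$, and $U-U'$ has mean zero and values in $\{-a,b\}$.
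\end{proof}

\begin{example}\label{exa:pas}
The Pasadena game $X$ pays $x_k=(-1)^{k-1}2^k/k$ with probability $2^{-k}$, for $k\ge1$. Group the indices as $\{1\},\{2,3\},\{4,5\},\dots$. Draw a group with its probability, and list $(x_1,x_1,x_1)$ or $(x_k,x_k,x_{k+1})$ in random order. This gives three copies of $X$. Their average is negative except on the first group, and it has mean
\[
1-\left(\tfrac12-\tfrac13\right)-\left(\tfrac14-\tfrac15\right)-\cdots=\log2.
\]
Apply Lemma~\ref{lem:strat} to this average. For each $c>\log2$, we get finitely many copies of $X$ whose average is surely at most $c$. Hence every price above $\log2$, including $\infty$, is incoherent. The grouping $\{1,2\},\{3,4\},\dots$ gives a positive average with the same mean, and so excludes every price below $\log2$. Corollary~\ref{cor:weak} shows that $\log2$ is coherent.
\end{example}

\section{Differences of Equivalent Variables}\label{sec:diff}

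Let $\LL$ be rich, and let $\Z$ be the linear span of the differences $X-X'$ with $X\sim X'$ in $\LL$. Every copy of a member of $\Z$ is in $\Z$.

\begin{lemma}\label{lem:zero}
A finitely additive expectation $L$ on $\LL$ is invariant if and only if it vanishes on $\Z$.
\end{lemma}

\begin{proof}
For the ``if'' direction, write $X=X'+(X-X')$. For the converse we cannot subtract $L(X')$ from $L(X)$, since both may be infinite. However, $Y\sim-Y$ implies $L(Y)=-L(Y)$, so $L(Y)=0$. Given $X\sim X'$, adjoin a copy $X''$ independent of $(X,X')$. Then $X-X'=(X-X'')+(X''-X')$, and both terms have symmetric distributions.
\end{proof}

For $x\ge0$, define
\[
T_X(x)=E\max\{-x,\min(X,x)\},\qquad e_X(x)=x\Pr(|X|>x).
\]
If $Y=\sum_j\alpha_jX_j$ and $W=|Y|+\sum_j|X_j|$, then nothing is truncated on $\{W\le x\}$. Hence
\begin{equation}\label{eq:lin}
\Big|T_Y-\sum_j\alpha_jT_{X_j}\Big|\le\Big(1+\sum_j|\alpha_j|\Big)e_W.
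\end{equation}

\begin{definition}
A real function $u$ on $[1,\infty)$ is \emph{negligible} for $\LL$ if $|u|\le Ce_W$ for some constant $C$ and some $W\in\LL$.
\end{definition}

The negligible functions form a linear space. Taking $W$ constant shows that it contains every bounded function with bounded support.

The next result is the one-sided form of the theorem of Figiel and Kalton (2002). Telescoping over dyadic blocks is a standard device in that literature.

\begin{lemma}\label{lem:key}
Let $X\in\LL$. Then $X\ge Z$ for some $Z\in\Z$ if and only if $T_X-d$ is negligible for some nonnegative nondecreasing function $d$.
\end{lemma}

\begin{proof}
For the ``only if'' direction, take $d=T_{X-Z}$ and use (\ref{eq:lin}).

For the ``if'' direction, we may replace $X$ by a copy and ignore null sets. So assume that $|T_X-d|\le Ce_W$, where $W\in\LL$ has a continuous distribution and $W\ge|X|+1$. Put $x_0=0$, and for $j\ge1$ choose $x_j$ with $\Pr(W>x_j)=2^{-j}$. The events $B_j=\{x_j<W\le x_{j+1}\}$, $j\ge0$, partition $\Omega$.

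Suppose that the $B_j$ are grouped into cells, each consisting of one of them or two consecutive ones. Suppose also that $Y$ has mean zero on each cell and $|Y|\le C'x_{j+1}$ on $B_j$. We claim that $Y\in\Z$. Apply Lemma~\ref{lem:rot} on each cell with $h=C'x_{j+1}$, where $j$ is the largest index in the cell. This gives $Y\sim U-U'$ with $U\sim U'$ and $\Pr(|U|>C'x_{j+1})\le2^{-j}$ for all $j$. Thus $\Pr(|U|/C'>x)\le4\Pr(W>x)$ for $x\ge x_1$. By (\ref{eq:tail}), $U\in\LL$, and the claim follows.

Let $s_j=E[X;W\le x_j]$. Put $d_0=0$, $d_j=d(x_j)$ for $j\ge1$, and $\phi_j=s_j-d_j$. Then $\phi_0=0$. Since $|s_j-T_X(x_j)|\le e_W(x_j)$, we have $|\phi_j|\le(C+1)x_j2^{-j}$. With $I_j=2^{j+1}1_{B_j}$,
\[
X=\Big[X-\sum_{j\ge0}(s_{j+1}-s_j)I_j\Big]
+\sum_{j\ge1}\phi_j(I_{j-1}-I_j)+\sum_{j\ge0}(d_{j+1}-d_j)I_j.
\]
The bracket has mean zero on $B_j$ and is bounded there by $2x_{j+1}$, so it is in $\Z$. The $j$th term of the middle sum has mean zero, vanishes off $B_{j-1}\cup B_j$, and is bounded by $2(C+1)x_j$. So the claim applies to the sums over odd and over even $j$. The last sum is nonnegative.
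\end{proof}

\section{The Fundamental Theorem for Invariant Expectations}\label{sec:ftp}

We first settle existence and find the possible values. For monotone $d$, write $d(\infty)$ for its limit.

\begin{theorem}\label{thm:ftp}
A rich space $\LL$ carries an invariant expectation if and only if
\begin{equation}\label{eq:exist}
\liminf_{x\to\infty}x\Pr(|X|>x)=0\quad\text{for every }X\in\LL.
\end{equation}
If (\ref{eq:exist}) holds and $X\in\LL$, then the set of values that invariant expectations give to $X$ is
\begin{enumerate}
\item $\{c\}$, if $T_X-c$ is negligible for a real constant $c$;
\item $[d(\infty),\infty]$, if case 1 fails and $T_X-d$ is negligible for a nondecreasing $d$;
\item $[-\infty,d(\infty)]$, if case 1 fails and $T_X-d$ is negligible for a nonincreasing $d$;
\item $[-\infty,\infty]$, if $T_X-d$ is not negligible for any monotone $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
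By Lemma~\ref{lem:zero} and Proposition~\ref{pro:ssk}, the invariant expectations are the coherent extensions to $\LL$ of the prevision that is zero on $\Z$. The acceptable gambles for that prevision are the members of $\Z$. So it is incoherent exactly when $-1\ge Z$ for some $Z\in\Z$. By Lemma~\ref{lem:key}, this happens exactly when the constant $1$ is negligible, that is, when (\ref{eq:exist}) fails.

Now assume (\ref{eq:exist}). Two monotone functions with negligible difference then have the same limit. By (\ref{eq:lin}), $T_{X-c}-(T_X-c)$ is negligible. So Lemma~\ref{lem:key} shows that $X-c$ dominates a member of $\Z$ if and only if $T_X-d$ is negligible for a nondecreasing $d\ge c$. If $d$ is nondecreasing and $c<d(\infty)$, then $\max(d,c)-d$ is negligible. Hence, in Proposition~\ref{pro:ssk}, $a=d(\infty)$ if $T_X-d$ is negligible for some nondecreasing $d$, and $a=-\infty$ otherwise. The symmetric statement holds for $b$.

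If both a nondecreasing $d$ and a nonincreasing $d'$ are available, then their common limit $c$ satisfies $d\le c\le d'$. So $c$ is finite and $T_X-c$ is negligible. The four cases follow.
\end{proof}

In particular, a variable with two possible values has an unbounded set of them. To apply the theorem, we need a supply of negligible functions.

\begin{lemma}\label{lem:env}
Let $u$ be continuous on $[1,\infty)$ with $u(y)/y\to0$, and put $\hat u(x)=\sup_{y\ge x}|u(y)|/y$. There is a variable $W_u$ with $\Pr(|W_u|>x)=\hat u(x)/(1+\hat u(1))$ for $x\ge1$, and $u$ is negligible for every rich space containing $W_u$.
\end{lemma}

\begin{proof}
The function $\hat u$ is continuous and decreases to $0$, and $|u(x)|\le x\hat u(x)$.
\end{proof}

A variable $X$ has \emph{weak expectation} $c$ if $X\in\W$ and $T_X(x)\to c\in\mathbb R$. This is equivalent to the convergence in probability to $c$ of averages of independent copies (Feller, 1971, Section VII.7). The Pasadena game has weak expectation $\log 2$.

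\begin{corollary}\label{cor:weak}
There are invariant expectations on $\W$. Each of them agrees with the weak expectation wherever the latter exists.
\end{corollary}

\begin{proof}
Condition (\ref{eq:exist}) holds. If $u=T_X-c$ tends to $0$, then $x\hat u(x)\to0$, so $W_u\in\W$ and case 1 applies.
\end{proof}

\begin{example}\label{exa:l1}
Let $\LL=L^1$ and $0\le X\in L^1$. The function $u(x)=EX-T_X(x)=\int_x^\infty\Pr(X>t)\,dt$ is nonincreasing, so $\hat u(x)=u(x)/x$. It is therefore negligible if and only if $\int_1^\infty u(x)\,dx/x<\infty$, that is, $E[X\log^+X]<\infty$. When this fails, invariant expectations on $L^1$ give $X$ every value in $[EX,\infty]$. By Corollary~\ref{cor:weak}, those that exceed the mean have no invariant extension to $\W$.
\end{example}

Under (\ref{eq:exist}), the sets $\{x\ge x_0:e_W(x)<\epsilon\}$ with $W\in\LL$ have the finite intersection property. So there is an ultrafilter $\U$ on $[1,\infty)$ such that
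\begin{equation}\label{eq:good}
\lim_\U x=\infty\quad\text{and}\quad\lim_\U u=0\text{ for every negligible }u.
\end{equation}
By (\ref{eq:lin}), $\lim_\U T_X$ is an invariant expectation. Goodsell (2024) uses ultrafilters and truncated expectations in a similar way to order lotteries. Example~\ref{exa:l1} shows that there are other invariant expectations. To obtain all of them, we reweight the increments of $T_X$.

\begin{definition}
A \emph{weighting} is a finite list of triples $(w_i,x_i,y_i)$ with $w_i>0$ and $x_i<y_i$ in $\{0\}\cup[1,\infty)$. It defines
\[
\Lambda(X)=\sum_iw_i[T_X(y_i)-T_X(x_i)],\qquad R(X)=\sum_iw_i[e_X(x_i)+e_X(y_i)].
\]
\end{definition}

\begin{theorem}\label{thm:rep}
Let $\LL$ be rich. A map $L:\LL\to[-\infty,\infty]$ with $L(1)=1$ is an invariant expectation if and only if there is a net of weightings along which $\Lambda(X)\to L(X)$ and $R(X)\to0$ for every $X\in\LL$.
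\end{theorem}

\begin{proof}
For the ``if'' direction, each $\Lambda(X)$ has the form $Eh(X)$ with $h$ nondecreasing. So $L$ is monotone and invariant, and (\ref{eq:lin}) gives the linearity condition.

For the ``only if'' direction, fix $X_1,\dots,X_m,W\in\LL$ and $\epsilon>0$. Let $J_j$ be an open interval around $L(X_j)$ if that value is finite, and an open half-line extending toward it otherwise. Since $R(W)$ increases with $|W|$, it suffices to find a weighting with $\Lambda(X_j)\in J_j$ for all $j$ and $R(W)<\epsilon$.

Suppose there is none. The vectors $(\Lambda(X_1),\dots,\Lambda(X_m),R(W))$ form a convex cone that misses the open convex set $O=\prod_jJ_j\times(-\infty,\epsilon)$. So some linear form $\sum_j\alpha_jz_j+\beta r$ is nonnegative on the cone and negative on $O$. Put $Y=\sum_j\alpha_jX_j$. Because $\sum_j\alpha_jz_j<0$ on $\prod_jJ_j$, no term $\alpha_jL(X_j)$ is $+\infty$, and $L(Y)<0$.

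Apply the form to weightings with one triple, and use (\ref{eq:lin}). We obtain $v=Ce_{W'}$ with $W'\in\LL$ such that
\[
T_Y(x)-v(x)\le T_Y(y)+v(y)\qquad\text{for }x\le y\text{ in }\{0\}\cup[1,\infty).
\]
Let $d(y)$ be the supremum of the left side over these $x\le y$. Then $d$ is nonnegative and nondecreasing, and $|T_Y-d|\le v$. Lemmas~\ref{lem:zero} and~\ref{lem:key} give $L(Y)\ge0$, a contradiction.
\end{proof}

\section{Uniqueness Beyond Integrable Variables}\label{sec:unique}

Enlarging $L^1$ to $\W$ removes the ambiguity in Example~\ref{exa:l1}. But it adds variables whose truncated means oscillate, and these fall under case 4 of Theorem~\ref{thm:ftp}. We now ask whether some further enlargement removes all ambiguity.

For a nonprincipal ultrafilter $\V$ on $\N=\{0,1,\dots\}$, let
\[
\LL_\V=\Big\{X:\lim_{\V}2^k\Pr(|X|>\epsilon2^k)=0\text{ for every }\epsilon>0\Big\}.
\]
This is a rich space containing $\W$. By (\ref{eq:lin}), $L_\V(X)=\lim_\V T_X(2^k)$ is an invariant expectation on it.

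\begin{lemma}\label{lem:lv}
Let $X\in\LL_\V$. Suppose that $\lim_\V u(2^k)=0$ and
\begin{equation}\label{eq:lip}
|u(y)-u(z)|\le2|y-z|\Pr(|X|>x)\qquad\text{for all }y,z\ge x\ge1.
\end{equation}
Then $u$ is negligible for $\LL_\V$. Consequently, every invariant expectation on $\LL_\V$ agrees with $L_\V$ wherever $L_\V$ is finite.
\end{lemma}

\begin{proof}
By (\ref{eq:lip}), $u$ is continuous and $u(y)/y\to0$. Let $0<\epsilon<1$ and $y\ge\epsilon2^k\ge1$. Then both $2^k$ and $|y-2^k|$ are at most $y/\epsilon$. So (\ref{eq:lip}), with $z=2^k$ and $x=\epsilon2^k$, gives
\[
2^k\hat u(\epsilon2^k)\le\frac1\epsilon\Big[|u(2^k)|+2^{k+1}\Pr(|X|>\epsilon2^k)\Big].
\]
The right side tends to $0$ along $\V$. Thus $W_u\in\LL_\V$, and Lemma~\ref{lem:env} applies. For the last assertion, take $u=T_X-L_\V(X)$ and use Theorem~\ref{thm:ftp}.
\end{proof}

Only the infinite values of $L_\V$ remain in question. Whether they are forced depends on the ultrafilter.

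\begin{definition}
A nonprincipal ultrafilter $\V$ on $\N$ is \emph{quasi-selective} if every $f:\N\to\N$ with $f(k)\le k$ is nondecreasing on some member of $\V$.
\end{definition}

This notion is due to Blass, Di Nasso and Forti (2012). The following facts are from Section 1 of the arXiv version of their paper (Propositions 1.2 and 1.3, Theorem 1.4 and Corollary 1.8).

\begin{proposition}\label{pro:bdf}
Let $\V$ be a nonprincipal ultrafilter on $\N$.
\begin{enumerate}
\item $\V$ is quasi-selective if and only if every $f:\N\to\N$ with $|f(k+1)-f(k)|\le1$ for all $k$ is nondecreasing on a member of $\V$.
\item If $\V$ is quasi-selective, every $f:\N\to\N$ with $f(k)\le2^k$ is nondecreasing on a member of $\V$.
\item If $\V$ is selective, it is quasi-selective. If $\V$ is quasi-selective, it is a P-point, so every bounded real sequence converges along some member of $\V$.
\end{enumerate}
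\end{proposition}

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some rich space containing a nonintegrable variable carries exactly one invariant expectation.
\item[(b)] Some rich space containing $L^1$ carries exactly one invariant expectation.
\item[(c)] There is a quasi-selective ultrafilter.
\end{enumerate}
Hence, if ZFC is consistent, it neither proves nor refutes (a) and (b).
\end{theorem}

\begin{proof}
By Example~\ref{exa:l1}, a space as in (b) is strictly larger than $L^1$. So (b) implies (a).

Next, assume (c), and let $\V$ be quasi-selective. We show that $L_\V$ is the only invariant expectation on $\LL_\V$, which gives (b). By Lemma~\ref{lem:lv} and symmetry, we need only consider $X$ with $L_\V(X)=\infty$. Put $t_k=T_X(2^k)\le2^k$. By parts 2 and 3 of Proposition~\ref{pro:bdf}, there is $A\in\V$ on which $t_k\ge0$, the integer parts of $t_k$ are nondecreasing, and the fractional parts converge. Therefore, as $k\to\infty$ in $A$,
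\begin{equation}\label{eq:almost}
t_k\to\infty\qquad\text{and}\qquad t_k-\inf\{t_j:j\in A,\ j\ge k\}\to0.
\end{equation}
Let $S=T_{|X|}$. For $y,z\ge x$ we have
\[
|T_X(y)-T_X(z)|\le|S(y)-S(z)|\le|y-z|\Pr(|X|>x).
\]
Define
\[
d(x)=\inf_{j\in A}\big\{t_j+[S(x)-S(2^j)]^+\big\}.
\]
Then $d$ is nondecreasing and $|d(y)-d(z)|\le|S(y)-S(z)|$. So $u=T_X-d$ satisfies (\ref{eq:lip}). At $x=2^k$ with $k\in A$, the terms with $j<k$ are at least $t_k$. Hence $d(2^k)=\inf\{t_j:j\in A,\ j\ge k\}$. By (\ref{eq:almost}), $d(\infty)=\infty$ and $\lim_\V u(2^k)=0$. Lemma~\ref{lem:lv} shows that $u$ is negligible. By Theorem~\ref{thm:ftp}, the only possible value for $X$ is $\infty$.

Finally, let $\LL$ be as in (a). Choose $W\in\LL$ with a continuous distribution, $W\ge1$ and $EW=\infty$. The function $H(x)=E[W;W\le x]$ is continuous and nondecreasing, with $H(1)=0$ and $H(\infty)=\infty$. Take $\U$ as in (\ref{eq:good}). Let $n(x)=\lfloor H(x)\rfloor$, and let $\V$ be the image of $\U$ under $n$. It is a nonprincipal ultrafilter. Put $\theta=\lim_\U(H-n)$.

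Let $f:\N\to\N$ satisfy $|f(k+1)-f(k)|\le1$. Choose a piecewise linear function $g$ on $\mathbb R$, with right derivative $|g'|\le2$, that equals $f(k)$ on $[k+\theta-\frac14,k+\theta+\frac14]$ for each $k$. Put $X=\frac12Wg'(H(W))$. Then $|X|\le W$, so $X\in\LL$. Since $H$ is continuous,
\[
2E[X;W\le x]=\int_1^xg'(H(w))\,dH(w)=g(H(x))-g(0).
\]
The left side differs from $2T_X(x)$ by at most $2e_W(x)$. Uniqueness excludes case 4 of Theorem~\ref{thm:ftp}, so $g\circ H-d$ is negligible for some monotone $d$.

It follows that $|f(n(x))-d(x)|<\frac12$ for all $x$ in some $B\in\U$. Since $f$ is integer-valued and $n$ is nondecreasing, $f$ is monotone on $n(B)\in\V$. If it is nonincreasing there, it is constant on a cofinite part of $n(B)$. In either case, $f$ is nondecreasing on a member of $\V$. Part 1 of Proposition~\ref{pro:bdf} now gives (c).

The continuum hypothesis implies that selective ultrafilters exist, and so implies (c). In Shelah's model without P-points (Wimmers, 1982), (c) fails.
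\end{proof}

The proof shows more when there is no quasi-selective ultrafilter. In that case, every rich space that satisfies (\ref{eq:exist}) and contains a nonintegrable variable also contains a variable that can be given any value in $[-\infty,\infty]$.

\section{Coherent Price Lists}\label{sec:lists}

A bookie who prices a distribution need not price everything that it dominates, and an infinite price commits her to only one side of a gamble. So a price list can be coherent without extending to a rich space. The price $\infty$ for the St.~Petersburg distribution is an example. In this section the gambler may use only the listed distributions.

\begin{definition}
The distribution of $X$ has \emph{regular tails} if there are $\delta,u_0>0$ such that, on $\{|u|\ge u_0\}$, it has a density $f$ with
\[
uf(u)\ge\delta\Pr(X>u)\quad\text{and}\quad uf(-u)\ge\delta\Pr(X<-u)\qquad\text{for }u\ge u_0.
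\]
A \emph{ticket} of a price list is the distribution of a single acceptable gamble $\alpha(X-c)$ with $\alpha\ne0$.
\end{definition}

Bounded distributions have regular tails, as do the normal, lognormal, Student, Pareto and stable distributions. The property is preserved by affine maps and finite mixtures.

\begin{theorem}\label{thm:list}
Suppose that every distribution on a price list has regular tails. The list is incoherent if and only if there are tickets $\nu_1,\dots,\nu_m$, not necessarily distinct, and constants $\epsilon>0$ and $K\ge1$ with the following property. If $Y-\epsilon$ has distribution $m^{-1}\sum_j\nu_j$, then
\begin{equation}\label{eq:hall}
\int_{Kx}^y\Pr(Y>u)\,du\le\int_x^{Ky}\Pr(Y<-u)\,du\qquad\text{whenever }0\le Kx\le y.
\end{equation}
The ``only if'' direction holds without regular tails.
\end{theorem}

Inequality (\ref{eq:hall}) is a version of the uniform majorization of Kalton and Sukochev (2008). They describe convex hulls of rearrangement orbits up to a factor arbitrarily close to $1$. Such a factor changes an unbounded gamble by an unbounded amount, so here we need exact cancellation. It comes from the next lemma, a variant of a result of Puccetti, Wang and Wang (2013) on densities that are bounded below.

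\begin{lemma}\label{lem:mix}
For all $\eta,h\in(0,1)$ there is $n$ with the following property. Let $\rho$ be a distribution on $[-1,1]$ with mean zero, and suppose that $\rho\ge\eta\lambda$, where $\lambda$ is uniform on an interval $[z-h,z+h]$. Then there are $n$ variables with distribution $\rho$ and sum zero.
\end{lemma}

\begin{proof}
Choose integers $N\ge2/h$ and $m$ with $w=4N/(m+4N)\le\eta$, and write $\rho=(1-w)\rho'+w\lambda$. By Lemma~\ref{lem:strat}, take $m$ variables with distribution $\rho'$ whose sum exceeds its mean by $S$, with $|S|\le2$. By Lemma~\ref{lem:rot}, adjoin $U$ and $U'$ with $U-U'=-S/N$ and a common symmetric density $f\le1/h$ on $[-h,h]$. Let $V$ have density $1/h-f$ on $[-h,h]$.

The variables $z+U$, $z-U'$, $z+V$ and $z-V$ have sum $4z-S/N$, and their distributions average to $\lambda$. Append each of them $N$ times to the first $m$ variables, and put the whole list in random order. Each entry has distribution $\rho$. The sum is constant and has mean zero.
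\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
For the ``only if'' direction, take single acceptable gambles $Y_j-\epsilon$, $j=1,\dots,m$, with $\sum_jY_j\le0$, and let $K=m+1$. We claim that
\[
\sum_j[\min(Y_j,y)-Kx]^+\le\sum_j[\min(-Y_j,Ky)-x]^+.
\]
If some $-Y_j\ge Ky$, the right side is at least $Ky-x\ge my$, which bounds the left side. Otherwise the right side is at least $\sum_jY_j^--mx$. The left side is either zero or at most $\sum_jY_j^+-Kx$. This proves the claim, and taking expectations gives (\ref{eq:hall}).

For the ``if'' direction, let $\nu$ be the distribution of $Y$, with constants $\delta$ and $u_0$. Write $F(u)=\Pr(Y>u)$, $G(u)=\Pr(Y<-u)$, and $M_\pm(x,y)=E[|Y|;x<\pm Y\le y]$.

The first step is to find an integer $N$ such that
\begin{equation}\label{eq:band}
M_+(x,y)\le M_-(2^{-N}x,2^Ny)
\end{equation}
whenever $y\ge u_0$ and either $x=0$ or $2^Nu_0\le x\le y$. Regular tails make $u^\delta G(u)$ nonincreasing for $u\ge u_0$. Choose $C_1>2$ with $(\frac12-\frac1{C_1})2^\delta\ge\frac12$. For $z\ge u_0$, splitting the integral at $C_1z/2$ gives $\int_z^{C_1z}G\ge C_1zG(C_1z)$. Integration by parts then gives
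\[
M_-(x',C_1z)\ge x'G(x')+\int_{x'}^zG\qquad\text{for }0\le x'\le z.
\]
Applying (\ref{eq:hall}) to the pair $(x/2K,x)$ gives $F(x)\le2KG(x/2K)$. Choose $C_2$ with $(C_2/2K)^\delta\ge2K^2$, and put $x'=x/C_2$. If $x'\ge u_0$, then $KF(x)\le G(x')$. So, when $x'\ge u_0$ or $x=0$,
\begin{align*}
M_+(x,y)&\le xF(x)+\int_x^yF\le Kx'F(x)+\int_{Kx'}^yF\\
&\le x'G(x')+\int_{x'}^{Ky}G\le M_-(x',C_1Ky).
\end{align*}
Any $N$ with $2^N\ge\max(C_2,C_1K)$ will do.

The second step is to match gains with losses of comparable size. Let $r_k=2^ku_0$, $D_0=(0,r_0]$, and $D_k=(r_{k-1},r_k]$ for $k\ge1$. Put $A_k=E[Y;Y\in D_k]$ and $B_k=E[-Y;-Y\in D_k]$. By (\ref{eq:band}), the sum of the $A_k$ over a finite interval of indices is at most the sum of the $B_l$ over the indices within $N+1$ of it. The same follows for every finite set of indices, by treating the components of its neighborhood separately. The weighted form of Hall's marriage theorem and a diagonal argument give numbers $a_{kl}\ge0$, zero for $|k-l|>N+1$, with
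\[
\sum_la_{kl}=A_k,\qquad\sum_ka_{kl}\le B_l.
\]
For a measure $\sigma\le\nu$ on $(0,\infty)$, define
\[
\sigma^*=\sigma+\sum_{k,l:\,a_{kl}>0}\frac{a_{kl}}{A_kB_l}\Big(\int_{D_k}u\,d\sigma(u)\Big)\nu|_{-D_l}.
\]
This operation is countably additive, and $(\nu|_{(0,\infty)})^*\le\nu$. If $\sigma$ has bounded support, then $\sigma^*$ has mean zero.

The third step is to construct copies of $Y$ with average at most $\epsilon/2$. For $k\ge1$, let $\lambda_k$ be the measure with constant density $\delta F(r_k)/r_k$ on $D_k$. It has mass $\delta F(r_k)/2$, and $\lambda_k\le\nu$ by regularity. For $k\ge k_0=N+2$, put
\[
\sigma_k=\lambda_k+\nu|_{D_{k+1}}-\lambda_{k+1}.
\]
Its mass is at most $(1+\delta/2)F(r_k)$. The measure $\sigma_k^*$ has mean zero and is concentrated on $\{2^{-N-2}r_k\le|u|\le2^{N+2}r_k\}$. Its mass is therefore at most $CF(r_k)$, with $C$ independent of $k$, and it dominates $\lambda_k$. After we normalize mass and scale, Lemma~\ref{lem:mix} applies to every nonzero $\sigma_k^*$ with the same $\eta$ and $h$, and hence the same $n$.

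The remainder $\nu-\sum_{k\ge k_0}\sigma_k^*$ is the sum of $(\nu|_{(0,r_{k_0}]}-\lambda_{k_0})^*$ and a measure on $(-\infty,0]$. Its support is bounded above and its mean is at most zero. If it is nonzero, Lemma~\ref{lem:strat} applies to its normalization with $c=\epsilon/2$. Repeat coordinates so that all the vectors have a common length $\ell$, and mix them. We obtain $\ell$ copies of $Y$ with average at most $\epsilon/2$. Subtracting $\epsilon$ gives $\ell$ variables with distribution $m^{-1}\sum_j\nu_j$ and average at most $-\epsilon/2$.

The last step is to sort these variables into tickets. Attach to each one a uniformly distributed label in $\{1,\dots,m\}$, so that its distribution given label $j$ is $\nu_j$. The distribution $\pi$ of the vector of labels lies in the polytope of distributions on $\{1,\dots,m\}^\ell$ under which each label has expected count $\ell/m$. This polytope has rational vertices $\pi_v$. Write $\pi=\sum_v\gamma_v\pi_v$ as a convex combination, and choose a positive integer $Q$ that makes every $Q\pi_v$ integer-valued.

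Draw $v$ with probability $\gamma_v$. For each label vector $s$, draw $Q\pi_v(s)$ vectors of values from their conditional distribution given $s$. This produces exactly $Q\ell/m$ values with each label, and their overall average is at most $-\epsilon/2$. The expected empirical distribution of the values with label $j$ is $\nu_j$. So, once they are put in random order, each has distribution $\nu_j$. The sum of all $Q\ell$ values is an acceptable gamble with negative supremum.
\end{proof}

The ``if'' direction can fail without regular tails.

\begin{example}\label{exa:arith}
Let $(\theta_k)$ be dense in $[1,2]$. Take positive sequences with $r_{k+1}/r_k\to\infty$, $r_{k+1}>2r_k$, $p_{k+1}/p_k\to0$ and $\sum_kp_k\le1/2$. At level $k$, let $Y$ equal $r_k$ with probability $p_k$ and $-\theta_kr_k$ with probability $p_k/\theta_k$. Let $Y=0$ otherwise. Each level satisfies (\ref{eq:hall}) with $K=2$, and so does $Y$. Thus the list that gives this distribution the price $\infty$ meets the condition of Theorem~\ref{thm:list}.

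Nevertheless, the list is coherent. Suppose that $\sum_i\alpha_iY_i$ is bounded above, with $\alpha_i>0$ and $Y_i\sim Y$. Let $r_kZ_k$ be the sum of the terms at level $k$. The $Z_k$ are uniformly bounded and have mean zero. For infinitely many $k$, $\theta_k$ stays away from the finitely many ratios of sums of the $\alpha_i$. For these $k$ and a fixed $\eta>0$, we have $|Z_k|\ge\eta$ whenever some $Y_i$ is at level $k$. For large $k$, $Z_k\ge\eta$ requires some $Y_i$ to be at a higher level, which has probability $o(p_k)$. Hence $EZ_k\le-\eta p_k+o(p_k)<0$, a contradiction.
\end{example}

\section{Discussion}

On a rich space, a single tail condition decides whether an expectation can depend only on distributions, and truncated means decide which values it can take. On $\W$, the weak expectation is forced by coherence with finitely many bets, without any appeal to long-run play. On the larger spaces $\LL_\V$, every finite value of $L_\V$ is forced. Whether some rich space containing a nonintegrable variable has all of its values forced is equivalent to the existence of a quasi-selective ultrafilter.

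Two questions remain. We have assumed throughout that the probability defining equivalence is countably additive, and we have not treated merely finitely additive probabilities. We also have no explicit criterion for price lists without regular tails. Example~\ref{exa:arith} indicates that such a criterion would have to involve arithmetic relations among the payoffs.

\end{document}
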